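# A sharp worst-case formula for the stochastic Ravine method with general extrapolation coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case expected error of the last iterate of the stochastic Ravine method (equivalently, of Nesterov's method or FISTA) for convex composite minimization in a Hilbert space. Let $a_k$ be the weight with which the $k$-th gradient enters the $N$-th iterate, and let $B_k=a_k+\dots+a_N$. Under an explicit condition on the parameters, we prove that this error is
$$\frac{R^2}{4B_1}+\sum_{k=1}^N\frac{a_k^2\sigma_k^2}{4B_k},$$
up to a factor between $1$ and $1+2s_kL$ on the $k$-th noise term. Here $R$ is the initial distance to the solutions, $\sigma_k^2$ the variance, $s_k$ the step-size and $L$ the smoothness constant. The formula is therefore exact for inertial proximal algorithms, exact in the absence of noise, and asymptotically exact for small steps. In the proximal case our condition is also necessary. For a constant step it holds whenever $1/(1-\gamma_k)$ grows by at most $1/3$ per iteration, and $1/3$ is optimal. We deduce a necessary and sufficient condition on the variances for convergence in mean, and the exact worst case of FISTA. We also show that, at equal speed, reducing the inertia amplifies the noise by a logarithmic factor.

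**Keywords** Ravine method · Nesterov accelerated gradient method · FISTA · stochastic errors · exact worst-case analysis · Lyapunov analysis

**Mathematics Subject Classification** 65K05 · 90C15 · 90C25 · 90C60

## 1 Introduction

Let $\mathcal H$ be a real separable Hilbert space. We consider the problem
$$(\mathcal P)\qquad \min\{F(x):=f(x)+g(x):\ x\in\mathcal H\}$$
under the standing assumptions
$$\begin{cases} f:\mathcal H\to\mathbb R\text{ is convex and }\nabla f\text{ is }L\text{-Lipschitz continuous},\ L\ge0,\\ g\text{ is proper, convex and lower semicontinuous},\quad S=\operatorname{argmin}F\neq\emptyset,\\ s_k>0\text{ and }s_kL\le1\text{ for all }k\ge1.\end{cases}\tag{H}$$
Starting from a deterministic point $y_1=w_0$, the stochastic Ravine algorithm computes, for $k\ge1$,
$$\begin{cases} w_k=\operatorname{prox}_{s_kg}\big(y_k-s_k(\nabla f(y_k)+e_k)\big),\\ y_{k+1}=w_k+\gamma_k(w_k-w_{k-1}).\end{cases}\tag{SRAG}$$
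For $g=0$ this is the method of Attouch, Fadili and Kungurtsev [4]. For $L=0$ it is an inertial proximal algorithm with arbitrary step-sizes. Three sequences govern its behaviour.

a) The step-sizes $s_k$ are deterministic.

b) The extrapolation coefficients $\gamma_k\ge0$ are deterministic. As in FISTA, we take $\gamma_1=0$; see Remark 4.2 for $\gamma_1>0$.

c) The errors are centred. For some filtration $(\mathcal F_k)$, the vector $e_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[e_k\mid\mathcal F_k]=0$ and $\mathbb E\|e_k\|^2\le\sigma_k^2$.

Fix $L$, $R$, $(s_k)$, $(\gamma_k)$ and $(\sigma_k)$. The *worst-case error* after $N$ iterations is
$$\mathcal R_N:=\sup\ \mathbb E[F(w_N)-\min F].$$
The supremum is over all $\mathcal H,f,g$ satisfying (H), all $y_1$ with $\operatorname{dist}(y_1,S)\le R$, and all errors satisfying c). We write $\mathcal R_N^0$ when it is restricted to $g=0$. Our aim is to compute these quantities.

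### 1.1 Historical aspects

The Ravine method goes back to Gelfand and Tsetlin [9]. Attouch and Fadili [3] clarified its relation to Nesterov's method [13], whose proximal form is FISTA [5]. General extrapolation coefficients were analysed by Attouch and Cabot [1], and with deterministic perturbations in [2]. These works give upper bounds.

Exact worst-case analysis began with Drori and Teboulle [8]. Taylor, Hendrickx and Glineur [19] proved that the worst case of the proximal point algorithm is $R^2/(4\sum_k s_k)$. For FISTA with $\gamma_k=\frac{k-1}{k+2}$ and $s_k=1/L$, their numerical computations led them to conjecture the value $2LR^2/(N^2+5N+2)$.

### 1.2 Inertial stochastic gradient algorithms

Lan [11] obtained the optimal order of complexity with a particular accelerated schedule. Further last-iterate bounds with inertia are in [16,18], and convergence of the iterates of stochastic FISTA is proved in [15].

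The closest work on general coefficients is [4]. It gives sufficient summability conditions on the noise, and concludes from them that inertia trades speed against stability. It contains no lower bound, so it leaves open how much of this trade-off is due to the algorithm and how much to the analysis.

More is known without inertia. Zamani and Glineur [21] introduced a moving comparison point to analyse the last iterate of the subgradient method, and Liu and Zhou [12] adapted it to stochastic gradients. Recently, Grimmer and Shen [10] and Condat and Richtárik [6] obtained exact last-iterate bounds and optimal step-sizes for stochastic gradient descent and its proximal version. We claim nothing new when $\gamma_k\equiv0$. We are not aware of a corresponding formula with inertia.

### 1.3 Contributions

Fix the horizon $N$ and define, backwards in $k$,
$$t_N=1,\qquad t_k=1+\gamma_kt_{k+1},\qquad a_k=s_kt_k,\qquad B_k=\sum_{i=k}^Na_i,\qquad B_{N+1}=0.\tag{1}$$
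Set
$$\mathcal W_N:=\frac{R^2}{4B_1}+\sum_{k=1}^N\frac{a_k^2\sigma_k^2}{4B_k},\tag{2}$$
and consider the condition
$$a_k(t_k-1)(B_{k-1}+B_k)\le 2a_{k-1}t_{k-1}B_{k+1},\qquad 2\le k\le N-1.\tag{$C_N$}$$

Our main result, Theorem 4.1, states that under $(C_N)$,
$$\mathcal W_N\le\mathcal R_N\le\frac{R^2}{4B_1}+\sum_{k=1}^N(1+2s_kL)\frac{a_k^2\sigma_k^2}{4B_k}.$$
Nothing is assumed on the sequence $(\sigma_k)$. For $L=0$ and positive variances, $\mathcal R_N=\mathcal W_N$ holds if and only if $(C_N)$ does.

For a constant step, we derive $(C_N)$ for every $N$ from the condition on the coefficients used in [4, Section 5]. For decreasing steps, we show that (2) remains correct up to a constant factor under the strict growth condition of [4], provided the rate given there is monotone.

When $L>0$ and noise is present, our two bounds differ by a factor of at most $3$. We do not determine the exact constant in that case.

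The proof combines the moving comparison point of [21] with an extrapolated variable that depends on the horizon. Our energy is related to a Moreau envelope, and envelopes also appear in [6]. The use of a subgradient at the new iterate follows Teboulle and Vaisbourd [20]. The basic lower bounds are direct sums of the one-dimensional examples of [8,19].

### 1.4 A model result

Take $s_k\equiv s$ and $\gamma_k=\frac{k-1}{k+\alpha-1}$ with $\alpha\ge3$. Without noise, for every $N\ge1$,
$$\mathcal R_N=\frac{(\alpha+1)R^2}{2s\,\big(N^2+(2\alpha-1)N+2\big)}.$$
For $\alpha=3$ this is the value conjectured in [19]. For $\alpha=3$ and a constant variance $\sigma^2$, the best constant step-size gives
$$\inf_s\mathcal R_N\sim\frac2{\sqrt3}\,\frac{\sigma R}{\sqrt N}.$$
With less inertia, namely $1-\gamma_k$ of order $k^{-r}$ with $r<1$, the best constant step-size gives the larger order $\sigma R\sqrt{\ln N/N}$.

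### 1.5 Contents

Section 2 interprets the weights $a_k$. Section 3 motivates our energy in continuous time. Section 4 contains the worst-case theorems, and Section 5 applies them to the usual choices of parameters. Two auxiliary lemmas are proved in the appendix.

## 2 Comparison of the Ravine method and the method without inertia

### 2.1 The infinite-horizon coefficients

With $x_{k+1}=w_k$ and $\alpha_{k+1}=\gamma_k$, (SRAG) becomes the stochastic Nesterov method [4, Theorem 2.1]. In our indexing, the analysis of [1,4] uses the numbers
$$T_k:=1+\sum_{i\ge k}\prod_{j=k}^i\gamma_j$$
and the following conditions, where $m\in[0,1[$:
$$(K_0)\ \ T_k<+\infty,\qquad (K_1)\ \ T_k^2-T_{k-1}^2\le T_k,\qquad (K_1^+)\ \ T_k^2-T_{k-1}^2\le mT_k.$$
The number $t_k$ in (1) is the same series stopped at $i=N-1$. It therefore increases to $T_k$ as $N\to+\infty$.

### 2.2 Passing from extrapolation coefficients to step-sizes

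Set
$$G_k=\frac{y_k-w_k}{s_k},\qquad z_0=y_1,\qquad z_k=w_{k-1}+t_k(w_k-w_{k-1})\quad(1\le k\le N).$$

**Lemma 2.1**

(i) *For $1\le k\le N$,*
$$z_k=z_{k-1}-a_kG_k.\tag{3}$$
*Moreover $z_{N-1}=y_N$ and $z_N=w_N$.*

(ii) *If numbers $T_k\ge1$ satisfy $T_k=1+\gamma_kT_{k+1}$, then*
$$1-\frac{t_k}{T_k}=\prod_{j=k}^N\Big(1-\frac1{T_j}\Big).\tag{4}$$

*Proof* (i) For $k\ge2$, the recursion in (1) gives $t_k(y_k-w_{k-1})=(t_{k-1}-1)(w_{k-1}-w_{k-2})$. Hence $z_{k-1}=w_{k-1}+t_k(y_k-w_{k-1})$, and this also holds for $k=1$. Subtracting it from the definition of $z_k$ gives (3). The last two identities follow from $t_N=1$.

(ii) The identity is clear for $k=N$. For $k<N$, use $T_k-t_k=\gamma_k(T_{k+1}-t_{k+1})$ and $\gamma_k=(T_k-1)/T_{k+1}$. ∎

Thus $w_N=y_1-\sum_ka_kG_k$, as for a method without inertia whose step-sizes are the $a_k$. The two methods evaluate their gradients at different points, and $a_k$ may be much larger than $1/L$. Nevertheless, (2) depends on the parameters only through the $a_k$.

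## 3 The Ravine method from a dynamic perspective

This section is a formal motivation and is not used in the proofs. Consider, as in [17,4], the system
$$\ddot x(\tau)+\gamma(\tau)\dot x(\tau)+\nabla F(x(\tau))=0,\qquad \tau\le T.$$
Let $a$ solve $\dot a=\gamma a-1$ with $a(T)=0$, and set $B(\tau)=\int_\tau^Ta$. The point $z=x+a\dot x$ satisfies $\dot z=-a\nabla F(x)$ and $z(T)=x(T)$.

Let a comparison point $c$ start at a minimizer and pursue $z$. Let a number $\phi$ start at $\min F$ and follow the same rule applied to the values:
$$\dot c=\frac a{2B}\,(x+a\dot x-c),\qquad \dot\phi=\frac a{2B}\Big(F(x)+a\frac{d}{d\tau}F(x)-\phi\Big).$$
Differentiation and convexity give
$$\frac d{d\tau}\Big(\phi+\frac{\|z-c\|^2}{4B}\Big)=\frac a{2B}\big(F(x)+\langle\nabla F(x),c-x\rangle-\phi\big)\le\frac a{2B}\big(F(c)-\phi\big).$$

Suppose that the motion starts where $a=0$, as it does for $\gamma(\tau)=\alpha/\tau$. After an integration by parts, $c$ is an affine combination of the minimizer and the past positions, and $\phi$ is the same combination of their values. If the weights are non-negative, then $F(c)\le\phi$ and the energy decreases.

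The weight given to $x(\tau)$ has the sign of $\psi=\frac3{2\gamma}(2B-a^2)-2aB$. One computes $\psi(T)=0$, $\ 2B-a^2=2\int_\tau^T\gamma a^2\ge0$, and
$$\dot\psi-\gamma\psi=\frac32\Big(\frac d{d\tau}\frac1\gamma-\frac13\Big)(2B-a^2).$$
So the weights are non-negative when $1/\gamma$ grows at rate at most $1/3$. Condition $(C_N)$ is the discrete form of $\psi\ge0$.

## 4 Worst-case properties of the stochastic Ravine method

### 4.1 The worst-case formula

**Theorem 4.1** *Assume (H) and let $N\ge1$.*

(i) *For every choice of the parameters, $\mathcal R_N\ge\mathcal W_N$.*

(ii) *If $(C_N)$ holds, then*
$$\mathcal R_N\le\frac{R^2}{4B_1}+\sum_{k=1}^N(1+2s_kL)\frac{a_k^2\sigma_k^2}{4B_k}.$$
*In particular, $\mathcal R_N=\mathcal W_N$ if $L=0$ or if $\sigma_k\equiv0$.*

(iii) *If $(C_N)$ fails and $\sigma_1,\dots,\sigma_N>0$, then $\mathcal R_N>\mathcal W_N$, even when $L=0$.*

*Remark 4.1* Some dependence on $s_kL$ is unavoidable in (ii). For $N=1$, $R=0$, $s_1=1/L$, $f=\frac L2\|\cdot\|^2$ and $g=0$, an error of variance $\sigma_1^2$ gives $\mathbb Ef(w_1)=2\mathcal W_1$.

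We first establish the energy estimate, in a form that will also serve for Theorems 4.2 and 4.3. Normalize $\min F=0$, and let $x^\star$ be the projection of $y_1$ onto $S$.

Let $t_1=1$ and $t_2,\dots,t_N\ge1$ satisfy $t_k=1+\gamma_kt_{k+1}$, where for the moment we do not require $t_N=1$. Define $a_k$, $B_k$ and $z_k$ from these numbers as before. Identity (3) remains valid. Given $\kappa\ge0$, set
$$D_k=\kappa+2B_{k+1}\quad(0\le k\le N),\qquad \theta_k=\frac{a_k}{D_k+a_k},\qquad \mu_k=\frac{a_k}{D_{k-1}}\quad(1\le k\le N).$$
Starting from $c_0=x^\star$ and $\phi_0=0$, define
$$\begin{aligned} c_k&=(1-\theta_k)c_{k-1}+\theta_k\big(t_kw_k-(t_k-1)w_{k-1}\big),\\ \phi_k&=(1-\theta_k)\phi_{k-1}+\theta_k\big(t_kF(w_k)-(t_k-1)F(w_{k-1})\big).\end{aligned}\tag{5}$$
The terms in $w_0$ are absent because $t_1=1$. Finally, put
$$h_0=\frac{z_0-c_0}{D_0},\qquad h_k=\frac{z_k-c_{k-1}}{D_k+a_k},\qquad V_k=\phi_k+\frac{D_k}2\|h_k\|^2.$$
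Note that $z_k-c_k=D_kh_k$ for $0\le k\le N$.

**Lemma 4.1** *Suppose that*
$$a_k(t_k-1)(D_{k-1}+a_{k-1})\le a_{k-1}t_{k-1}D_k,\qquad 2\le k\le N.\tag{6}$$
*Then $F(c_k)\le\phi_k$ and*
$$\mathbb EV_k\le\frac{R^2}{4B_1+2\kappa}+\sum_{j=1}^k(1+2s_jL)\frac{a_j^2\sigma_j^2}{4B_j+2\kappa}\tag{7}$$
*for $0\le k\le N$. Moreover $\theta_Nt_NF(w_N)\le V_N$.*

*Proof* **Step 1: the weights.** By (5), $c_k$ is an affine combination of $x^\star,w_1,\dots,w_k$, and $\phi_k$ is the same combination of their values. The coefficient of $w_k$ is $\theta_kt_k>0$. For $k\ge2$, the coefficient of $w_{k-1}$ is
$$(1-\theta_k)\theta_{k-1}t_{k-1}-\theta_k(t_k-1)=\frac1{D_k+a_k}\Big(\frac{a_{k-1}t_{k-1}D_k}{D_{k-1}+a_{k-1}}-a_k(t_k-1)\Big),\tag{8}$$
which is non-negative exactly when (6) holds. The other coefficients are those of $c_{k-1}$ multiplied by $1-\theta_k\ge0$. So all these combinations are convex. Jensen's inequality gives $F(c_k)\le\phi_k$, and $F\ge0$ gives $\theta_Nt_NF(w_N)\le\phi_N\le V_N$.

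**Step 2: the quadratic term.** Put $q_k=G_k-h_k$. By (3),
$$(D_k+a_k)h_k=D_{k-1}h_{k-1}-a_kG_k.$$
Since $D_{k-1}=D_k+2a_k$, this reads
$$h_{k-1}=h_k+\mu_kq_k.\tag{9}$$
Expanding the square, we obtain
$$\frac{D_k}2\|h_k\|^2-\frac{D_{k-1}}2\|h_{k-1}\|^2=-a_k\langle G_k,h_k\rangle-\frac{\mu_ka_k}2\|q_k\|^2.\tag{10}$$

**Step 3: the values.** Put $\rho_k=\nabla f(y_k)-\nabla f(w_k)$. Lemma A.1 with $\mu=\mu_k$ gives, for all $u\in\operatorname{dom}g$,
$$F(w_k)-F(u)\le\langle G_k-e_k-\mu_k\rho_k,w_k-u\rangle+(1-\mu_k)s_k\Big(\langle\rho_k,G_k\rangle-\frac12\|\rho_k\|^2\Big).$$
Use this at $u=c_{k-1}$ with weight $\theta_k$ and, if $k\ge2$, at $u=w_{k-1}$ with weight $\theta_k(t_k-1)$. Observe that
$$\theta_k\big(w_k-c_{k-1}+(t_k-1)(w_k-w_{k-1})\big)=a_kh_k,\qquad (1-\mu_k)\theta_kt_ks_k=\mu_ka_k.$$
Together with $F(c_{k-1})\le\phi_{k-1}$, this yields
$$\phi_k-\phi_{k-1}\le a_k\langle G_k-e_k,h_k\rangle+\mu_ka_k\Big(\langle\rho_k,q_k\rangle-\frac12\|\rho_k\|^2\Big).$$
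Adding (10), we arrive at
$$V_k-V_{k-1}\le-a_k\langle e_k,h_k\rangle-\frac{\mu_ka_k}2\|q_k-\rho_k\|^2.\tag{11}$$

**Step 4: the noise.** Insert (9) in (11), and use $\langle e_k,q_k-\rho_k\rangle-\frac12\|q_k-\rho_k\|^2\le\frac12\|e_k\|^2$. This gives
$$V_k-V_{k-1}\le-a_k\langle e_k,h_{k-1}\rangle+\frac{a_k^2}{2D_{k-1}}\big(\|e_k\|^2+2\langle e_k,\rho_k\rangle\big).$$
All vectors involved are square integrable, since the iteration maps are Lipschitz. The values $F(w_k)$ are integrable by Lemma A.1 with $u=x^\star$.

The first term on the right has mean zero, because $h_{k-1}$ is $\mathcal F_k$-measurable. The point $\bar w_k=\operatorname{prox}_{s_kg}(y_k-s_k\nabla f(y_k))$ is also $\mathcal F_k$-measurable, and $\|w_k-\bar w_k\|\le s_k\|e_k\|$. Hence
$$\mathbb E\langle e_k,\rho_k\rangle=\mathbb E\langle e_k,\nabla f(\bar w_k)-\nabla f(w_k)\rangle\le s_kL\sigma_k^2.$$
Summing over $k$ and using $V_0\le R^2/(2D_0)$ proves (7). ∎

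*Proof of Theorem 4.1* We return to $t_N=1$.

(i) Take $\mathcal H=\mathbb R^{N+1}$, with canonical basis $\mathbf b_0,\dots,\mathbf b_N$ and coordinates written as superscripts. Let
$$f=0,\qquad g(x)=\sum_{k=0}^N\varepsilon_k|x^k|,\qquad \varepsilon_0=\frac R{2B_1},\qquad \varepsilon_k=\frac{a_k\sigma_k}{2B_k}.$$
Take $y_1=R\,\mathbf b_0$ and $e_k=\pm\sigma_k\mathbf b_k$, with independent fair signs.

We have $G_j=\xi_j+e_j$ with $\xi_j\in\partial g(w_j)$, so $|\xi_j^k|\le\varepsilon_k$. For $k\ge1$, coordinate $k$ stays at zero before iteration $k$, so $\xi_j^k=0$ for $j<k$. Lemma 2.1 gives
$$|w_N^0|\ge R-\varepsilon_0B_1=\frac R2,\qquad |w_N^k|\ge a_k\sigma_k-\varepsilon_kB_k=\frac{a_k\sigma_k}2.$$
Hence $g(w_N)\ge\mathcal W_N$ for every choice of the signs.

(ii) Take $\kappa=0$. Inequality (6) is $(C_N)$ for $k<N$, and it is trivial for $k=N$. Since $\theta_Nt_N=1$, Lemma 4.1 gives the claim.

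(iii) We perturb the example in (i), keeping $f=0$ and $\kappa=0$. Coordinate $0$ evolves independently and contributes at least $R^2/(4B_1)$. We may therefore assume $R=0$ and work in $\mathbb R^N$, with $w_0=y_1=x^\star=0$. Write $\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)$ and $E_j=\operatorname{span}(\mathbf b_1,\dots,\mathbf b_j)$.

*Construction of instances.* Given $\xi=(\xi_1,\dots,\xi_N)$ with $\xi_j\in E_j$, run the recursion
$$w_j=y_j-s_j(\xi_j+e_j),\qquad y_{j+1}=w_j+\gamma_j(w_j-w_{j-1}),\qquad e_j=-\sigma_j\mathbf b_j.$$
Then $w_j\in E_j$ is an affine function of $\xi$. Put $\xi_0=0$ and $F_j=\langle\varepsilon,w_j\rangle$. For $0\le i,j\le N$, set
$$S_{ij}=F_i-F_j-\langle\xi_j,w_i-w_j\rangle=\langle\varepsilon-\xi_j,w_i-w_j\rangle.$$
Call $\xi$ *admissible* if all the $S_{ij}$, and all the coordinates of the $\xi_j$ and $w_j$, are non-negative. In that case define
$$g(x)=\max_{0\le j\le N}\{F_j+\langle\xi_j,|x|-w_j\rangle\},$$
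where $|x|$ is taken coordinatewise. This function is convex and satisfies $g(w_j)=F_j$ and $\xi_j\in\partial g(w_j)$. Its minimum is $g(0)=0$. So the recursion above is (SRAG) for this $g$.

Since $g$ is invariant under changes of sign of the coordinates, replacing $e_j$ by $\pm\sigma_j\mathbf b_j$ only reflects the trajectory. Thus $\mathcal R_N\ge F_N$ for every admissible $\xi$.

*An identity.* Define $c_j,\phi_j,h_j,V_j$ as before, with $F_j$ in place of $F(w_j)$. Write $c_j=\sum_{i=0}^j\pi_{ij}w_i$ with the affine weights produced by (5). Substituting $F_j-F_i=\langle\xi_j,w_j-w_i\rangle-S_{ij}$ in (5) gives
$$\phi_j-\phi_{j-1}=a_j\langle\xi_j,h_j\rangle-\sum_{i<j}\Lambda_{ij}S_{ij},\qquad \Lambda_{ij}=\theta_j\big(\pi_{i,j-1}+(t_j-1)\mathbf 1_{i=j-1}\big).$$
Add (10), use (9) and $\langle e_j,h_{j-1}\rangle=0$, and sum over $j$. Since $V_0=0$ and $V_N=F_N$, we get, for every $\xi$,
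$$F_N=\mathcal W_N-\sum_{i<j}\Lambda_{ij}S_{ij}-\sum_{j=1}^N\frac{a_j^2}{4B_j}\|q_j-e_j\|^2.\tag{12}$$

*The base point.* Let $\xi_j^\circ$ be the projection of $\varepsilon$ onto $E_j$. For $\xi=\xi^\circ$, (3) gives $z_j^k\ge a_k\sigma_k/2>0$ for $k\le j$, with equality when $j=N$. Since $w_j=(1-1/t_j)w_{j-1}+z_j/t_j$, we also have $w_j^k>0$ for $k\le j$.

It follows that $S_{ij}=0$ for $i\le j$, that $S_{ij}>0$ for $i>j$, and that $F_N=\mathcal W_N$. By (12), $q_j=e_j$ for all $j$ at this point.

*The perturbation.* At $\xi^\circ$, the map $\xi\mapsto(S_{ij})_{i<j}$ has differential
$$dS_{ij}=\langle d\xi_j,w_j-w_i\rangle,$$
because $\varepsilon-\xi_j^\circ$ is orthogonal to $E_j$. The vectors $w_1,\dots,w_j$ form a triangular basis of $E_j$, so the vectors $w_j-w_i$, $0\le i<j$, also form a basis. The differential is therefore invertible.

Suppose that $(C_N)$ fails at the index $k$. By (8), $\Lambda_{k-1,k+1}=\theta_{k+1}\pi_{k-1,k}<0$. The inverse function theorem provides $\xi(\tau)=\xi^\circ+O(\tau)$ such that $S_{k-1,k+1}=\tau$ and $S_{ij}=0$ for all other pairs $i<j$. For small $\tau>0$, the strict inequalities at the base point persist, so $\xi(\tau)$ is admissible. Identity (12) gives
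$$F_N=\mathcal W_N+|\Lambda_{k-1,k+1}|\,\tau-O(\tau^2)>\mathcal W_N.\qquad∎$$

*Remark 4.2* Suppose $\gamma_1>0$, $N\ge2$, $y_1\in\operatorname{dom}g$ and $\lambda:=a_1(t_1-1)/(2B_2)\le1$. Start (5) from $c_0=\lambda y_1+(1-\lambda)x^\star$ and $\phi_0=\lambda F(y_1)$. The coefficient of $w_0$ in $c_1$ is then zero, and Step 3 applies for $k=1$ with $u=w_0$ as well. So (ii) holds with the additional term $\lambda(F(y_1)-\min F)$.

### 4.2 Smooth objective functions

When $g=0$, smoothness limits the effect of errors made late with very small steps. For $L>0$, define
$$\mathcal W_N^0:=\frac{R^2}{4B_1+2/L}+\sum_{k=1}^N\frac{a_k^2\sigma_k^2}{4B_{k+1}+2/L},$$
and let $\widetilde{\mathcal W}_N^0$ be the same expression without the term $k=N$.

**Theorem 4.2** *Assume (H) with $L>0$ and $g=0$, and assume $(C_N)$. Then*
$$\mathcal W_N^0\le\mathcal R_N^0\le6\,\mathcal W_N^0,\qquad \widetilde{\mathcal W}_N^0\le\sup\mathbb E[f(y_N)-\min f]\le18\,\widetilde{\mathcal W}_N^0.$$
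*The lower bounds do not require $(C_N)$.*

*Proof* Use the starting point and the errors of Theorem 4.1(i), with
$$f(x)=\sum_{k=0}^N\ \max_{|v|\le\varepsilon_k}\Big(vx^k-\frac{v^2}{2L}\Big).$$
This function is convex with $L$-Lipschitz gradient, and its $k$-th partial derivative is bounded by $\varepsilon_k$. For $k\ge1$ that derivative vanishes at $y_1,\dots,y_k$. By Lemma 2.1, the $k$-th term of $f(w_N)$ is at least
$$\varepsilon_k(a_k\sigma_k-\varepsilon_kB_{k+1})-\frac{\varepsilon_k^2}{2L}.$$
The same holds for $k=0$ with $R$ in place of $a_k\sigma_k$. For $k<N$, it also holds at $y_N=z_{N-1}$. Maximizing over each $\varepsilon_k$ gives the lower bounds.

For the upper bounds, note that $2B_{k+1}\le B_{k-1}+B_k$. Hence $(C_N)$ implies
$$a_k(t_k-1)\le a_{k-1}t_{k-1},\tag{13}$$
and so (6) holds for every $\kappa\ge0$. Take $\kappa=1/L$. With $\min f=0$, the descent lemma and $\|\nabla f\|^2\le2Lf$ give
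$$f(z_k)\le2f(c_k)+L\|z_k-c_k\|^2\le2\phi_k+LD_k^2\|h_k\|^2\le2LD_kV_k.$$
Now $LD_N=1$ and $LD_{N-1}\le3$. We conclude by (7), using $1+2s_kL\le3$ and $B_k\ge B_{k+1}$. ∎

For a constant step $s$ we have $B_k\ge s$, and therefore
$$\frac{2sL}{1+2sL}\,\mathcal W_N\le\mathcal R_N^0\le\mathcal R_N.\tag{14}$$

### 4.3 Non-increasing step-sizes

The rate obtained in [4] is of order $1/(s_kT_k^2)$. When this rate is monotone and $(K_1^+)$ holds, formula (2) has the right order whether or not $(C_N)$ is satisfied.

**Theorem 4.3** *Assume (H), $(K_0)$ and $(K_1^+)$. Suppose that $(s_k)$ is non-increasing and $(s_kT_k^2)$ is non-decreasing. Then, for every $N$,*
$$\mathcal W_N\le\mathcal R_N\le\frac{60}{1-m}\,\mathcal W_N.$$

*Proof* Put $\hat a_k=s_kT_k$, $A_k=s_kT_k^2$ and $\hat B_k=\sum_{i=k}^N\hat a_i$. The assumptions imply
$$0\le T_k-T_{k-1}\le1,\qquad \hat a_{k-1}\le2\hat a_k,\qquad \hat a_k(T_k-1)\le A_{k-1}-(1-m)\hat a_k.$$
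We apply Lemma 4.1 with $T_k$ in place of $t_k$ and with $\kappa=4A_N/(1-m)$. The left side of (6) is at most
$$\big(A_{k-1}-(1-m)\hat a_k\big)(D_k+4\hat a_k)\le A_{k-1}D_k+\hat a_k\big(4A_{k-1}-(1-m)\kappa\big)\le A_{k-1}D_k,$$
so (6) holds. Also $\theta_NT_N=A_N/(\kappa+\hat a_N)\ge(1-m)/5$. Hence
$$\mathcal R_N\le\frac{15}{1-m}\Big(\frac{R^2}{4\hat B_1}+\sum_{k=1}^N\frac{\hat a_k^2\sigma_k^2}{4(\hat B_k+A_N)}\Big).$$

It remains to compare this with (2). Let $n=N-k+1$. By (4) and $T_j\le T_k+j-k$,
$$T_k\ge t_k\ge\frac{nT_k}{T_k+n-1}\ge\frac12\min(n,T_k).$$
In particular $B_k\le\hat B_k$. If $n\ge T_k$, then $\hat a_k\le2a_k$. If $n<T_k$, then $\gamma_j\le1$ gives $B_k\le s_kn^2$, so that $\hat a_k^2/A_N\le s_k\le4a_k^2/B_k$. In both cases $\hat a_k^2/(\hat B_k+A_N)\le4a_k^2/B_k$. ∎

## 5 Application to particular parameter choices

For $\gamma_k\in[0,1[$, write $\beta_k=1/(1-\gamma_k)$. The examples of [4, Section 5] are organized around the condition
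$$\beta_{k+1}-\beta_k\le\frac13\qquad(k\ge1),\tag{15}$$
which comes from [1].

**Proposition 5.1** *Let the step-size be constant. Then (15) implies $(C_N)$ for every $N$, and this in turn implies $(K_0)$ and $(K_1)$. The constant $1/3$ cannot be increased.*

*Proof* The first implication is Lemma A.2. Next, (13) gives $t_k^2-t_{k-1}^2\le t_k$. As $t_1=1$, this implies $t_k\le k$. Letting $N\to+\infty$ gives $(K_0)$ and $(K_1)$.

Finally, take $\gamma_k=\frac{k-1}{k+\alpha-1}$ with $1<\alpha<3$, so that $\beta_{k+1}-\beta_k=1/\alpha$. The numbers $\frac{k+\alpha-2}{\alpha-1}$ solve the recursion of Lemma 2.1(ii), and (4) shows that they are the limits of the $t_k$. They violate $(K_1)$ for large $k$. ∎

Below, $\asymp$ means equality up to positive multiplicative constants.

**Proposition 5.2** *Let $s_k\equiv s$. Let $(\gamma_k)$ be non-decreasing, satisfy (15), and be such that $\beta_k\asymp k^r$ for some $r\in[0,1]$. Then*
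$$\mathcal R_N\asymp\frac{R^2}{sN^{1+r}}+s\,\Sigma_N,\qquad \Sigma_N:=\frac1{N^r}\sum_{k=1}^N\frac{k^{2r}\sigma_k^2}{N^r+N-k},\tag{16}$$
*with constants depending only on $(\gamma_k)$. For $L>0$, the same holds for $\mathcal R_N^0$, with constants depending also on $sL$. Moreover, for $L>0$, $\mathbb EF(w_N)\to\min F$ on every instance if and only if $\Sigma_N\to0$.*

*Proof* Let $n=N-k+1$. Backward induction with (15) gives $t_k\le\frac32\beta_k-\frac12$, and clearly $t_k\le n$. Monotonicity gives $t_k\ge\beta_k(1-\gamma_k^n)\ge(1-e^{-1})\min(\beta_k,n)$. Thus $t_k\asymp\min(k^r,n)$.

For $k\le N/2$, it follows that $a_k\asymp sk^r$ and $B_k\asymp sN^{1+r}$. For $k>N/2$, it follows that $a_k\asymp s\min(N^r,n)$ and $B_k\asymp na_k$. Theorem 4.1 and (14) now give (16) and its smooth version. In particular, $\Sigma_N\to0$ is sufficient for convergence.

Suppose that $\limsup\Sigma_N>0$. Each fixed term of $\Sigma_N$ tends to zero. We can therefore choose $N_1<N_2<\cdots$ such that the part of $\Sigma_{N_j}$ with $k>N_{j-1}$ stays bounded away from zero. On $\ell^2$, use the construction of Theorem 4.2 with $R=0$, choosing $\varepsilon_k$ for the horizon $N_j$ when $N_{j-1}<k\le N_j$. This gives a single smooth convex function with $\liminf_j\mathbb Ef(w_{N_j})>\min f$. ∎

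### 5.1 Case 1: $\gamma_k=\frac{k-1}{k+\alpha-1}$, $\alpha\ge3$

Here (15) holds and $r=1$.

**Corollary 5.1** *Let $s_k\equiv s$.*

(i) *If $\sigma_k\equiv0$, then $\displaystyle\mathcal R_N=\frac{(\alpha+1)R^2}{2s(N^2+(2\alpha-1)N+2)}$.*

(ii) *$\mathcal R_N=O(N^{-2})$ if and only if $\sum_kk^2\sigma_k^2<+\infty$.*

(iii) *If $\alpha=3$, $\sigma_k\equiv\sigma>0$ and $R>0$, then $\inf_s\mathcal R_N\sim2\sigma R/\sqrt{3N}$.*

*Proof* (i) Exchanging the order of summation in (1) gives $B_1=s\sum_{j=1}^Nv_j$, where $v_1=1$ and $v_{j+1}=1+\gamma_jv_j$. By induction, $v_j=1+\frac{j-2}{\alpha+1}$ for $j\ge2$. Therefore
$$B_1=s\Big(N+\frac{(N-1)(N-2)}{2(\alpha+1)}\Big),$$
and Theorem 4.1 applies.

(ii) This is (16) with $r=1$.

(iii) Formula (4) with $T_k=\frac{k+1}2$ gives $t_k=\frac{k+1}2\big(1-\frac{k(k-1)}{N(N+1)}\big)$. If $k/N\to u\in\,]0,1[$, then
$$\frac{t_k}N\to\frac{u(1-u^2)}2,\qquad \frac{B_k}{sN^2}\to\frac{(1-u^2)^2}8,\qquad \frac{a_k^2}{4sB_k}\to\frac{u^2}2.$$
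The last ratio is at most $1/2$ by Lemma A.2. By dominated convergence, uniformly in $s$,
$$\mathcal W_N=(1+o(1))\Big(\frac{2R^2}{sN^2}+\frac{s\sigma^2N}6\Big).$$
The minimum of the bracket is $2\sigma R/\sqrt{3N}$. It is attained for $s\asymp N^{-3/2}$, for which $1+2sL\to1$. ∎

In (i), the asymptotic constant is $(\alpha+1)/2$. The classical estimate of [17] has $(\alpha-1)^2/2$.

### 5.2 Case 2: $\gamma_k=(1-\alpha/k^r)_+$, $r\in\,]0,1[$, $\alpha\ge\max(1,3r)$

Here $\beta_k=\max(1,k^r/\alpha)$, whose increments are at most $r/\alpha$. So Proposition 5.2 applies.

**Corollary 5.2** *Let $s_k\equiv s$ and $\sigma_k=k^{-p}$ with $p\ge0$. As $N\to+\infty$,*
$$\mathcal R_N\asymp\begin{cases}N^{r-2p}\ln N&\text{if }p\le r+\frac12,\\ N^{-1-r}&\text{if }p>r+\frac12.\end{cases}$$

*Proof* The indices $k\le N/2$ contribute $\asymp N^{-1-r}\sum_{k\le N/2}k^{2r-2p}$ to $\Sigma_N$. The others contribute $\asymp N^{r-2p}\ln N$. ∎

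Thus the values converge in mean on every instance exactly when $p>r/2$. For comparison, the estimate in mean of [4, Theorem 4.1] requires $p>r+\frac12$ and gives $O(N^{-2r})$. In the absence of noise, the order $N^{-1-r}$ was obtained in [1].

### 5.3 Case 3: $\gamma_k$ eventually constant

Let $\gamma\in[0,1[$ and $\gamma_k=\min\big(\gamma,\frac{k-1}{k+2}\big)$. Proposition 5.2 applies with $r=0$.

**Corollary 5.3** *Let $s_k\equiv s$. With constants depending only on $\gamma$,*
$$\mathcal R_N\asymp\frac{R^2}{sN}+s\sum_{k=1}^N\frac{\sigma_k^2}{N-k+1}.$$

If $\gamma_k\equiv\gamma$ from the first iteration, Lemma A.2 and Remark 4.2 give the same upper bound, with an additional term of order $(F(y_1)-\min F)/N$.

### 5.4 The trade-off between speed and stability

Let $\sigma_k\equiv\sigma$. The number $B_1$ measures the speed of the method. Write
$$\mathcal W_N=\frac{R^2}{4B_1}+\nu\,\sigma^2B_1,\qquad \nu:=\frac1{B_1}\sum_{k=1}^N\frac{a_k^2}{4B_k}.$$
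The number $\nu$ is the amplification of the noise per unit of speed. It does not change when all the steps are multiplied by a common factor, and the best such factor gives $\mathcal W_N=\sigma R\sqrt\nu$.

**Corollary 5.4**

(i) *For every choice of the parameters, $\nu\ge1/(N+3+\ln N)$.*

(ii) *For a constant step, $\nu\asymp1/N$ in Case 1, with $\nu\sim\frac4{3N}$ if $\alpha=3$. In Cases 2 and 3, $\nu\asymp(\ln N)/N$.*

(iii) *For $\gamma_k=\frac{k-1}{k+1}$ and $s_k=s/k$, condition $(C_N)$ holds for every $N$, and $\nu\le1/(N+1)$.*

*Proof* (i) Let $\nu_N$ be the infimum of $\nu$ over all positive $a_1,\dots,a_N$, so that $\nu_1=1/4$. With $x=a_1/B_1$,
$$\nu_N=\inf_{0<x<1}\Big(\frac{x^2}4+(1-x)\nu_{N-1}\Big)=\nu_{N-1}-\nu_{N-1}^2.$$
Thus $u_N=1/\nu_N$ satisfies $u_{N+1}=u_N+1+1/(u_N-1)$. This gives first $u_N\ge N+3$, and then $u_N\le N+3+\ln N$.

(ii) This follows from the proofs of Proposition 5.2 and Corollary 5.1.

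(iii) With $n=N-k+1$, the solution of (1) is
$$t_k=\frac{kn}N,\qquad a_k=\frac{sn}N,\qquad B_k=\frac{sn(n+1)}{2N}.$$
Both sides of $(C_N)$ equal $s^2(k-1)(n-1)n(n+1)^2/N^3$. Finally, $a_k^2/(4B_k)\le s/(2N)$ and $B_1=s(N+1)/2$. ∎

The weights in (iii) decay linearly, as do the step-sizes of [7,21] for methods without inertia. Here a single sequence of coefficients produces this shape at every horizon.

At a fixed step-size, lowering the inertia reduces the effect of the noise, as observed in [4]. Part (ii) shows that, among Cases 1–3, it is asymptotically better to keep Nesterov's coefficients and lower the step-size. The same speed is then obtained with a noise term smaller by a factor of order $\ln N$.

## 6 Conclusion, perspectives

Under $(C_N)$, the worst case of the stochastic Ravine method is the sum of the separate worst-case effects of the initial distance and of each error, up to the factors $1+2s_kL$. For inertial proximal algorithms this additivity is exact, and $(C_N)$ characterizes the parameters for which it holds.

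Two questions remain open. The first is the exact dependence of the noise terms on $s_kL$ in the presence of inertia. The second is the value of $\mathcal R_N$ when $(C_N)$ fails, where the proof of Theorem 4.1(iii) shows that coupling the coordinates increases the error.

## A Auxiliary lemmas

**Lemma A.1** *Assume (H) and let $s>0$ with $sL\le1$. Set $w=\operatorname{prox}_{sg}(y-s(\nabla f(y)+e))$, $G=(y-w)/s$ and $\rho=\nabla f(y)-\nabla f(w)$. For all $\mu\in[0,1]$ and $u\in\operatorname{dom}g$,*
$$F(w)-F(u)\le\langle G-e-\mu\rho,w-u\rangle+(1-\mu)s\Big(\langle\rho,G\rangle-\frac12\|\rho\|^2\Big).$$

*Proof* The right side is affine in $\mu$, so it suffices to treat $\mu=1$ and $\mu=0$. We have $G-e-\nabla f(y)\in\partial g(w)$. Hence $G-e-\rho\in\partial F(w)$, which is the case $\mu=1$. For $\mu=0$, add the inequalities
$$\begin{aligned} g(w)-g(u)&\le\langle G-e-\nabla f(y),w-u\rangle,\\ f(y)-f(u)&\le\langle\nabla f(y),y-u\rangle,\\ f(w)-f(y)&\le\langle\nabla f(w),w-y\rangle-\frac s2\|\rho\|^2,\end{aligned}$$
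and use $y-w=sG$. The last inequality holds for every convex function with $(1/s)$-Lipschitz gradient [14, Theorem 2.1.5]. ∎

**Lemma A.2** *Let $s_k\equiv s$, and let $\gamma_k\in[0,1[$ satisfy (15), with $\gamma_1$ not necessarily zero. Then $2B_{k+1}\ge a_k(t_k-1)$ and $2B_k\ge st_k^2$ for $1\le k\le N$, and $(C_N)$ holds.*

*Proof* By homogeneity, take $s=1$. Put $Q_k=2B_{k+1}-t_k(t_k-1)$. For a fixed $k\in\{2,\dots,N\}$, abbreviate
$$t=t_k,\quad B=B_{k+1},\quad Q=Q_k,\qquad t'=t_{k-1},\quad B'=B+t,\quad Q'=Q_{k-1},$$
and set $\gamma=\gamma_{k-1}$, $\beta=\beta_{k-1}$ and $\delta=t'-t=1-t/\beta$. From $t'=1+\gamma t$ we get
$$Q'-Q=\frac{t(t+t')}\beta=\frac{t(2t+\delta)}\beta.\tag{17}$$
Since $Q_N=0$, all the $Q_k$ are non-negative. This gives the first two assertions, because $2B_k=Q_k+t_k^2+t_k$.

**Reduction.** Condition $(C_N)$ at the index $k$ reads $t(t-1)(2B+2t+t')\le2Bt'^2$. Substituting $t(t-1)=2B-Q$ and $t'^2=2B+2t+t'-Q'$ turns it into
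$$2B(Q'-Q)\le(3t+\delta)Q.$$
We have $9t(2t+\delta)\le(6t+\delta)(3t+\delta)$ and $3t+\delta>0$. By (17), it is therefore enough to prove $\chi_k(\beta_{k-1})\ge0$, where
$$\chi_k(x):=9xQ_k-2B_{k+1}\Big(6t_k+1-\frac{t_k}x\Big).$$
We show by backward induction that $\chi_k(x)\ge0$ for all $x\ge\beta_k-\frac13$. By (15), this range contains $\beta_{k-1}$. The claim holds for $k=N$, since $\chi_N\equiv0$.

**Induction step.** Assume $\chi_k(\beta)\ge0$. Put $x_0=\beta-\frac13\ge\frac23$ and $u=\gamma\delta<1$. We have the identity
$$(3\beta-1)Q'-4t'B'=\gamma\,(3\beta Q-4tB+t\delta).$$
Indeed, by (17), $\gamma t=t'-1$ and $\gamma\beta=\beta-1$, both sides equal
$$3\beta Q-(4t'+2)B+3t^2-2t-tt'+t'^2-t'.$$
Combining this identity with $t'=\beta(1-u)$ gives
$$\chi_{k-1}(x_0)=\gamma\chi_k(\beta)+\frac{2B'(1-u)}{3\beta-1}+ut.$$
If $u\ge0$, every term on the right is non-negative. If $u<0$, use $2B'\ge t^2$ and $t/\beta=1-\delta\ge1-u$. The last two terms then add up to at least
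$$t\Big(\frac{(1-u)^2}3+u\Big)=\frac t3(1+u+u^2)>0.$$
Thus $\chi_{k-1}(x_0)\ge0$.

This inequality implies $9x_0Q'\ge2B't'(6-1/x_0)\ge9B't'$. Consequently, for $x\ge x_0$,
$$\frac{d}{dx}\chi_{k-1}(x)=9Q'-\frac{2B't'}{x^2}\ge\frac{B't'}{x_0}\Big(9-\frac2{x_0}\Big)\ge0.$$
Hence $\chi_{k-1}\ge0$ on $[x_0,+\infty[$, which completes the induction. ∎
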